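# Fisher Information Sets a Sharp Floor on First-Order Langevin Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

For potentials on $\mathbb R^d$ with Hessian between $\alpha$ and $\beta=\kappa\alpha$, the stationary Wasserstein bias of the unadjusted Langevin algorithm (ULA) has worst-case first-order coefficient of order $\kappa\sqrt{\alpha d}$. The lower bound comes from one designed target. It leaves open how much bias every target must carry.

We determine that amount. For all $d\ge1$ and $\kappa\ge1$, over the $C^\infty$ potentials in this class,

$$\inf_V\ \liminf_{h\downarrow0}\frac{W_2(\widehat\pi_h,\pi)}{h}=\Theta\big(\sqrt\alpha\,\Gamma\big),\qquad \Gamma=\frac{\sqrt d}{\kappa}+\Big(\frac d\kappa\Big)^{1/4}.$$

The floor decreases with the condition number and changes regime at $\kappa=d^{1/3}$. The lower bound needs no convexity. It applies to any invariant laws of ULA when the Hessian is bounded and the target has finite variance, with $1/\alpha$ replaced by the average coordinate variance. The matching example is a Dirichlet ground state with capped curvature.

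Under strong convexity, $\Gamma$ also governs iteration counts. Measure error relative to the root mean coordinate variance, use a constant step $h\le1/\beta$, and require accuracy $\epsilon$ from all 2-warm starts. As $\epsilon\downarrow0$, every target needs $\Omega(\Gamma\epsilon^{-1}\log(1/\epsilon))$ iterations, and our example attains this order.

## 1 Introduction

Consider a density $\pi\propto e^{-V}$ on $\mathbb R^d$ with $V\in C^\infty$ and

$$\alpha I_d\preceq\nabla^2V\preceq\beta I_d,\qquad \kappa=\beta/\alpha. \tag{1}$$

ULA with step $h$ is the chain

$$X_{k+1}=X_k-h\nabla V(X_k)+\sqrt{2h}\,Z_{k+1}, \tag{2}$$

driven by independent standard Gaussians. When $h\le1/\beta$, its kernel $P_h$ contracts $W_2$ by the factor $1-\alpha h$. We write $\widehat\pi_h$ for its invariant law.

The largest possible bias is understood. Pedrotti and Whalley (2026) proved that, under (1) and for $h\le1/\beta$,

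$$W_2(\widehat\pi_h,\pi)\le6h\kappa\sqrt{\alpha d}. \tag{3}$$

For $d\ge4$ and $\kappa\ge8$, Dewasurendra (2026) built a target that attains (3) up to a constant as $h\downarrow0$. In that target, an error made in a stiff coordinate displaces a soft one. For comparison, a Gaussian with precision $H$ has first-order coefficient

$$\tfrac14\sqrt{\operatorname{tr}H}\ \ge\ \tfrac14\sqrt{\alpha d}. \tag{4}$$

These lower bounds concern selected targets. For an arbitrary target, Dewasurendra (2026, Appendix D) shows that $\widehat\pi_h\ne\pi$, without a rate. How far can this be strengthened? Equivalently, how far below (3) can the bias of a favorable target fall? No potential in (1) is flatter than $\alpha|x|^2/2$, so the right side of (4) is a natural guess.

The guess is wrong by an unbounded factor. We prove that the least first-order coefficient has order $\sqrt\alpha\,\Gamma(d,\kappa)$, where

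$$\Gamma(d,\kappa)=\frac{\sqrt d}{\kappa}+\Big(\frac d\kappa\Big)^{1/4}. \tag{5}$$

For $\kappa\le d^{1/3}$, nonlinearity can therefore divide the Gaussian value $\sqrt{\alpha d}$ by $\kappa$, just as it can multiply it by $\kappa$. For larger $\kappa$, a second obstruction takes over and the decay slows to $\kappa^{-1/4}$. The coefficient can be $O(\sqrt\alpha)$, with no dimension factor, exactly when $\kappa=\Omega(d)$. For fixed $\kappa$ and $d\to\infty$, we also find the exact leading constant.

The second obstruction comes from Fisher information. A small bias coefficient means that no moderate reweighting of $\pi$ can lower its Fisher information by much. Smoothness always permits a slight dilation that does lower it. To match this bound, we start from the density of least Fisher information on a ball and soften its boundary.

Our last theorem converts the floor into a high-accuracy iteration bound for every target satisfying (1). Table 1 compares the bias statements.

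**Table 1:** First-order coefficients of $W_2(\widehat\pi_h,\pi)$ under (1), up to universal constants.

| Result | Targets covered | Coefficient |
|---|---|---|
| Gaussian formula (Wibisono, 2018) | All Gaussians | Between $\sqrt{\alpha d}$ and $\sqrt{\kappa\alpha d}$ |
| Pedrotti and Whalley (2026) | Every target | At most $\kappa\sqrt{\alpha d}$ |
| Dewasurendra (2026) | One product target | At least $\kappa\sqrt{\alpha d}$ |
| Theorem 3 | Every target | At least $\sqrt\alpha\,\Gamma(d,\kappa)$ |
| Theorem 5 | One target | At most $\sqrt\alpha\,\Gamma(d,\kappa)$ |

**Relation to earlier work.** The first correction to the invariant law comes from the expansions of Talay and Tubaro (1990). See also Y. Chen et al. (2026). Dewasurendra (2026) interprets the $W_2$ coefficient as a negative Sobolev norm of that correction, assuming a strong enough expansion. We use this viewpoint and prove the versions we need. We also use the second-moment identity from that paper's non-invariance argument. The other quantitative $W_2$ lower bounds known to us use particular targets, including the examples of Durmus and Eberle (2024) and the bounds for higher-order schemes of F. Chen et al. (2026).

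The link between Fisher information and Schrödinger ground states is classical. Least-informative densities on bounded sets appear in minimax estimation (Bickel, 1981), and Dirichlet ground states of convex sets are log-concave (Brascamp and Lieb, 1976). What is new here is the lower bound for arbitrary targets and the construction showing that it is sharp in both $d$ and $\kappa$.

## 2 First-order bias and Fisher information

This section does not assume convexity. Call $V\in C^\infty$ *admissible* if $-\beta I_d\preceq\nabla^2V\preceq\beta I_d$ and $\pi\propto e^{-V}$ is a probability density with finite second moment. Translate so that $\pi$ has mean zero, and set

$$\sigma^2=\pi(|x|^2),\qquad\bar\alpha=d/\sigma^2,\qquad\bar\kappa=\beta/\bar\alpha .$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(\pi)$ norm, and $H^1(\pi)$ for the weighted Sobolev space. The adjoint of the gradient in $L^2(\pi)$ is $\nabla^*\zeta=\zeta\cdot\nabla V-\operatorname{div}\zeta$.

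Let $\mathcal I(\nu)=\nu(|\nabla\log\nu|^2)$ be the Fisher information. Integration by parts gives $\mathcal I(\pi)=\pi(\Delta V)$ and $\pi(x\cdot\nabla V)=d$. By Cauchy–Schwarz,

$$\bar\alpha d\le\mathcal I(\pi)\le\beta d. \tag{6}$$

In particular $\bar\kappa\ge1$. Under (1), the Poincaré inequality $\alpha\operatorname{Var}_\pi(u)\le\|\nabla u\|^2$ gives $\bar\alpha\ge\alpha$.

Define

$$q=\tfrac14|\nabla V|^2-\tfrac12\Delta V=\frac{\Delta\sqrt\pi}{\sqrt\pi},\qquad B(V)=\sup_{u\in H^1(\pi),\ \|\nabla u\|\le1}\operatorname{Cov}_\pi(q,u). \tag{7}$$

Appendix A checks that $|\nabla V|^2$ and $x\cdot\nabla V$ lie in $L^2(\pi)$, and proves the next lemma.

**Lemma 1 (The first-order coefficient).**

*(a) If $V$ is admissible and $\widehat\pi_h$ are any invariant probability laws of (2) along a sequence $h\downarrow0$, then $\liminf W_2(\widehat\pi_h,\pi)/h\ge B(V)$.*

*(b) If $V$ satisfies (1) and each of its derivatives of order at least two is bounded, then $W_2(\widehat\pi_h,\pi)/h\to B(V)$.*

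The following observation turns a decrease of Fisher information into a lower bound on $B(V)$.

**Proposition 2 (Fisher decrease forces bias).** *Let $V$ be admissible. Let $\nu=u\pi$ be a probability density with $u\in H^1(\pi)$ smooth and positive. Suppose that $J=\nu(|\nabla\log u|^2)$ is finite and that $\|\nabla u\|^2\le MJ$ for some $M>0$. Then*

$$\mathcal I(\pi)-\mathcal I(\nu)\le4M\,B(V)^2. \tag{8}$$

*Proof.* Expand $|\nabla\log u-\nabla V|^2$ and integrate the cross term by parts. This gives

$$\mathcal I(\nu)=J-2\pi(\nabla u\cdot\nabla V)+\pi(u|\nabla V|^2)=J-4\pi(uq).$$

Since $\pi(q)=-\mathcal I(\pi)/4$,

$$\mathcal I(\pi)-\mathcal I(\nu)=4\operatorname{Cov}_\pi(q,u)-J\le4B(V)\sqrt{MJ}-J\le4M\,B(V)^2.\qquad\square$$

**Theorem 3 (A floor for every target).** *Every admissible $V$ satisfies*

$$B(V)\ge\sqrt{\bar\alpha}\,\max\left\{\frac{\sqrt d}{2(1+\bar\kappa)},\ \frac1{100}\Big(\frac d{\bar\kappa}\Big)^{1/4}\right\}\ge\frac{\sqrt{\bar\alpha}}{104}\,\Gamma(d,\bar\kappa). \tag{9}$$

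*Under (1), the same bounds hold with $\alpha,\kappa$ in place of $\bar\alpha,\bar\kappa$.*

For the second term we dilate $\pi$ while moving no point farther than the smoothness length $\beta^{-1/2}$. Put

$$R=6\sigma,\qquad s=\frac1{4\sqrt\beta R}=\frac1{24\sqrt{\bar\kappa d}},\qquad T(x)=x+\frac{s\,x}{\sqrt{1+|x|^2/R^2}}. \tag{10}$$

**Lemma 4 (Bounded dilation).** *The image $\nu$ of $\pi$ under $T$ satisfies the hypotheses of Proposition 2 with $M=19$. Moreover, $\mathcal I(\pi)-\mathcal I(\nu)\ge\frac3{16}s\bar\alpha d$.*

The likelihood ratio of $\nu$ may be unbounded, so the uniform value of $M$ is the main point. Appendix B gives the proof.

*Proof of Theorem 3.* Take $u=x\cdot\nabla V$ in (7). Equation (23) below gives $\operatorname{Cov}_\pi(q,u)=\mathcal I(\pi)/2$. Also $\nabla u=\nabla V+\nabla^2V\,x$. Hence

$$B(V)\ge\frac{\mathcal I(\pi)}{2\big(\sqrt{\mathcal I(\pi)}+\beta\sigma\big)}\ge\frac{\sqrt{\bar\alpha d}}{2(1+\bar\kappa)},$$

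where the last step uses (6). Next, Proposition 2 and Lemma 4 give

$$B(V)^2\ge\frac{3s\bar\alpha d}{16\cdot76}=\frac{\bar\alpha}{9728}\sqrt{\frac d{\bar\kappa}}.$$

These prove the first inequality in (9). The second uses $2(1+\bar\kappa)\le4\bar\kappa$. All the bounds increase with $\bar\alpha$ at fixed $\beta$, which proves the last claim. $\square$

## 3 The least first-order bias

We use the class $\mathcal V_d(\alpha,\beta)$ of Dewasurendra (2026). It consists of the $C^\infty$ potentials satisfying (1) for which neither constant can be improved. Set

$$\mathfrak b_d(\alpha,\beta)=\inf_{V\in\mathcal V_d(\alpha,\beta)}\ \liminf_{h\downarrow0}\frac{W_2(\widehat\pi_h,\pi)}h .$$

**Theorem 5 (Sharpness of the floor).** *For all $d\ge1$ and $\kappa\ge1$, some $V\in\mathcal V_d(\alpha,\beta)$ has $\bar\alpha\le100\alpha$ and*

$$\limsup_{h\downarrow0}\frac{W_2(\widehat\pi_h,\pi)}h\le384\sqrt\alpha\,\Gamma(d,\kappa). \tag{11}$$

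*Consequently $\mathfrak b_d(\alpha,\beta)=\Theta(\sqrt\alpha\,\Gamma(d,\kappa))$ with universal constants. Moreover, for each fixed $\kappa$,*

$$\lim_{d\to\infty}\frac{\mathfrak b_d(\alpha,\beta)}{\sqrt{\alpha d}}=\frac1{2(\kappa+1)}. \tag{12}$$

Theorem 3 covers all of (1), so the same conclusions hold for the infimum over that larger class.

Independent blocks of size two suffice for the worst case. The best case needs larger blocks.

**Corollary 6 (The cost of product structure).** *Let $1\le n\le d$. Among targets in $\mathcal V_d(\alpha,\beta)$ that are products of blocks of dimension at most $n$, the infimum of the first-order coefficient is*

$$\Theta\Big(\sqrt{\alpha d}\,\big[\kappa^{-1}+(n\kappa)^{-1/4}\big]\Big).$$

*This has the order of $\mathfrak b_d(\alpha,\beta)$ exactly when $n=\Omega(\min\{d,\kappa^3\})$.*

Indeed, both $\pi$ and $\widehat\pi_h$ factorize, and $W_2^2$ adds over the blocks. For the lower bound, apply Theorem 3 to each block and use $\sum_i\sqrt{d_i}\ge d/\sqrt n$ for the block dimensions $d_i$. For the upper bound, apply Theorem 5 to $\lceil d/n\rceil$ blocks.

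We now construct the target in Theorem 5. Replacing $V(x)$ by $V(\sqrt\alpha\,x)$ multiplies the first-order coefficient by $\sqrt\alpha$, so take $\alpha=1$. If $\kappa\le8$, every member of the class works, by (3) and (6). Assume $\kappa>8$, and write $m=d-1$.

By (7), we would like $\sqrt\pi$ to be an eigenfunction of the Laplacian. Let $\phi(|x|)$ be the smooth radial solution of $\Delta\phi=-\frac d2\phi$ with $\phi(0)=1$. It is a multiple of $r^{1-d/2}J_{d/2-1}(r\sqrt{d/2})$. The Bessel product formula (Watson, 1944, §15.41) gives

$$\phi(r)=\prod_{i\ge1}\big(1-r^2/R_i^2\big),\qquad0<R_1<R_2<\cdots .$$

On $[0,R_1)$, the function $v_*=-2\log\phi$ is therefore an even power series with nonnegative coefficients. It satisfies

$$v_*''+\frac mr\,v_*'=\frac12(v_*')^2+d. \tag{13}$$

Thus $v_*''$ increases from $v_*''(0)=1$ to infinity. Let $r_\kappa$ be the radius where it equals $\kappa$.

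We cap the curvature there. Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For small $\delta>0$, define

$$V(x)=v(|x|),\qquad v=v_*\ \text{ on }[0,r_0],\qquad v'''(r)=\theta\Big(\frac{r-r_0}\delta\Big)v_*'''(r), \tag{14}$$

with $v'''=0$ beyond $r_0+\delta$. The final value of $v''$ is continuous in $r_0$ and lies between $v_*''(r_0)$ and $v_*''(r_0+\delta)$. We can therefore choose $r_0\in[r_\kappa-\delta,r_\kappa]$ so that it equals $\kappa$. Take $\delta$ small enough that $v''(r_0)\ge\kappa/2$.

The Hessian of $V$ has radial eigenvalue $v''$ and tangential eigenvalues $v'/r$. Hence $V\in\mathcal V_d(1,\kappa)$. Outside a ball, $V$ is a quadratic polynomial in $|x|$, so Lemma 1(b) applies.

Let $p\propto r^me^{-v}$ be the density of $|X|$ under $\pi$, and put $y=-p'/p=v'-m/r$. As a function of the radius,

$$q=\frac{y^2}4-\frac{v''}2-\frac{m^2}{4r^2},\qquad q=-\frac d2\ \text{ on }[0,r_0]. \tag{15}$$

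The Poincaré inequality alone would give $B(V)\le\|q'\|$. The ground-state equation gains a factor of order $\kappa$, even when most of the mass lies where the curvature is much smaller.

**Lemma 7 (Stiff response).** *The potential (14) satisfies $B(V)\le2\|q'\|/\kappa$.*

*Proof.* Define

$$\psi(r)=-\frac1{p(r)}\int_0^r(q-\pi q)\,p=\frac1{p(r)}\int_r^\infty(q-\pi q)\,p .$$

Then $\psi(0)=0$, both $\psi$ and $\psi'$ grow at most polynomially, and $y\psi-\psi'=q-\pi q$. This says that $\nabla^*(\psi(|x|)x/|x|)=q-\pi q$, so $B(V)\le\|\psi\|$. Differentiate the equation for $\psi$, multiply by $\psi p$, and integrate:

$$\int_0^\infty(\psi'^2+y'\psi^2)\,p=\int_0^\infty q'\psi\,p\le\|q'\|\,\|\psi\|. \tag{16}$$

It suffices to bound the left side below by $\frac\kappa2\|\psi\|^2$. On $[r_0,\infty)$ the required bound holds pointwise, because $y'\ge v''\ge\kappa/2$.

On $[0,r_0]$, let $\omega=(rv')'=(ry)'$. Multiplying (13) by $r^2$ and differentiating gives $\omega'=y\omega+2d$. Since $\omega(0)=0$,

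$$\omega'=y\omega+2d,\qquad p(r)\,\omega(r)=2d\int_0^rp. \tag{17}$$

As $q$ is constant on this interval, $\psi$ is a constant multiple of $\omega$ there. From $\omega''=y'\omega+y\omega'$ we obtain

$$(p\,\omega\omega')'=(\omega'^2+y'\omega^2)\,p,\qquad\big(p\,(r\omega'-\omega)\big)'=\omega^2p.$$

Both differentiated expressions vanish at zero. At $r_0$ we have $\omega\ge\kappa r_0/2$ and $\omega'\ge0$. Therefore

$$\int_0^{r_0}(\omega'^2+y'\omega^2)\,p=(p\,\omega\omega')(r_0)\ge\frac\kappa2\,r_0\,(p\,\omega')(r_0)\ge\frac\kappa2\int_0^{r_0}\omega^2p.$$

The same inequality holds for $\psi$, which completes the proof. $\square$

It remains to estimate $q'$, which vanishes inside the radius $r_0$.

**Lemma 8 (Estimates outside the ball).** *For all sufficiently small $\delta$,*

$$\|q'\|\le17\kappa\,(d/\kappa)^{1/4}+13\sqrt d,\qquad\mathcal I(\pi)\le100d.$$

Appendix C proves this without Bessel asymptotics. Lemmas 7 and 8 give $B(V)\le34\,\Gamma(d,\kappa)$, and (6) gives $\bar\alpha\le100$. With Lemma 1 and Theorem 3, this proves (11) and the order of $\mathfrak b_d$. The lower bound in (12) is the first term of (9). Appendix D supplies the matching upper bound and completes the proof of Theorem 5.

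## 4 An iteration lower bound for every target

Assume (1). Let $N_V(\epsilon)$ be the least $k$ for which some $h\in(0,1/\beta]$ satisfies

$$\sqrt{\bar\alpha}\,W_2(\nu P_h^k,\pi)\le\epsilon\quad\text{for every probability law }\nu\le2\pi. \tag{18}$$

We normalize by $\bar\alpha$ because an individual target may be much narrower than $\alpha$ suggests. For the target of Theorem 5, the two normalizations agree up to a constant.

We first need a bound valid at every step size.

**Lemma 9 (Finite steps).** *Under (1), every $h\in(0,1/\beta]$ satisfies*

$$W_2(\widehat\pi_h,\pi)\ge\frac{h\sqrt{\alpha d}}{6\kappa}.$$

*Proof.* Place the minimizer of $V$ at the origin. Then $\alpha|x|^2\le x\cdot\nabla V\le|\nabla V|^2/\alpha$, so $\pi(|x|^2)\le d/\alpha$. Stationarity of the second moment gives the identity used by Dewasurendra (2026),

$$\widehat\pi_h(x\cdot\nabla V)=d+\tfrac h2\,\widehat\pi_h(|\nabla V|^2).$$

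It implies $\widehat\pi_h(|\nabla V|^2)\ge\alpha d$. The expectations of $x\cdot\nabla V$ under $\widehat\pi_h$ and $\pi$ thus differ by at least $h\alpha d/2$.

Between two points $x,x'$, this function changes by at most $\beta|x-x'|(|x|+|x'|)$. With $W=W_2(\widehat\pi_h,\pi)$, we obtain

$$h\alpha d/2\le\beta W\big(2\sqrt{d/\alpha}+W\big).$$

This proves the claim if $W\le\sqrt{d/\alpha}$. Otherwise the claim follows from $h\alpha\le1$. $\square$

**Theorem 10 (Least high-accuracy complexity).** *Every $C^\infty$ potential satisfying (1) has*

$$\liminf_{\epsilon\downarrow0}\frac{\epsilon\,N_V(\epsilon)}{\log(1/\epsilon)}\ge\frac{\Gamma(d,\kappa)}{416}. \tag{19}$$

*For the target of Theorem 5, the corresponding upper limit is at most $C\,\Gamma(d,\kappa)$, with $C$ universal.*

*Proof.* Some coordinate has variance at least $1/\bar\alpha$. Truncating, centering and rescaling it gives a nonzero Lipschitz function $f$ with $|f|\le1$, $\pi f=0$ and $\|\nabla f\|^2\le2\bar\alpha\|f\|^2$. Start the Langevin diffusion, with generator $L=\Delta-\nabla V\cdot\nabla$, from $\nu=(1+f)\pi$. Its law $\nu_t$ stays below $2\pi$. The spectral theorem and Jensen's inequality give

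$$\nu_tf=\pi(f\,e^{tL}f)\ge\|f\|^2e^{-2\bar\alpha t}.$$

Couple ULA synchronously with this diffusion. Since $\nu_t\le2\pi$, each step adds an $L^2$ error $O(h^{3/2})$, uniformly in time. Earlier errors contract by $1-\alpha h$. Hence $W_2(\nu P_h^k,\nu_{kh})=O(\sqrt h)$, with a constant depending only on $V$.

Now let $(k,h)$ satisfy (18) as $\epsilon\downarrow0$. Testing the run from $\nu$ against $f$ gives

$$e^{-2\bar\alpha kh}\le C_V\big(\epsilon+\sqrt h\big). \tag{20}$$

The run from $\pi$, together with contraction, gives

$$\big(1-e^{-\alpha kh}\big)\sqrt{\bar\alpha}\,W_2(\widehat\pi_h,\pi)\le\epsilon. \tag{21}$$

For small $\epsilon$ we have $k\ge1$, so (20) prevents $kh$ from approaching zero. Then (21) and Lemma 9 give $h=O(\epsilon)$. Returning to (20),

$$kh\ge\frac{1-o(1)}{4\bar\alpha}\log\frac1\epsilon.$$

Thus $kh\to\infty$. By (21) and Lemma 1(a), $h\le(1+o(1))\,\epsilon/(\sqrt{\bar\alpha}B(V))$. Dividing these two bounds,

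$$k\ge(1-o(1))\,\frac{B(V)}{4\sqrt{\bar\alpha}}\cdot\frac1\epsilon\log\frac1\epsilon.$$

Theorem 3 and $\bar\kappa\le\kappa$ prove (19).

For the upper bound, choose $h=\epsilon/(800\sqrt{\alpha\bar\alpha}\,\Gamma)$. By (11), the normalized bias is at most $\epsilon/2$ for small $\epsilon$. The distances $W_2(\nu,\widehat\pi_h)$ are uniformly bounded over $\nu\le2\pi$. Hence $(\alpha h)^{-1}(\log(1/\epsilon)+O(1))$ steps suffice, and $\bar\alpha\le100\alpha$ finishes the proof. $\square$

## 5 Discussion

Coupling between scales can act in either direction. In Dewasurendra's target, stiff coordinates produce the error and soft coordinates respond to it. In our radial target, soft tangential directions produce the error and a stiff radial direction absorbs it. For $8\le\kappa\le d^{1/3}$, these effects place the two ends of the range at $\kappa\sqrt{\alpha d}$ and $\sqrt{\alpha d}/\kappa$.

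The change of regime has a simple interpretation. A direction of curvature $\beta$ normally contributes its own coefficient of order $\sqrt\beta$, which equals $\sqrt{\alpha d}/\kappa$ at $\kappa=d^{1/3}$. Beyond that point, the ground state confines the variation of $q$ to an outer layer of mass $O(\sqrt d\,\kappa^{-3/2})$. Multiplying $\sqrt\beta$ by the square root of this mass gives the second term in the floor. Theorem 3 shows that no other geometry, convex or not, has a smaller order at the same variance and smoothness.

Apart from Lemma 9, our bounds fix the target before sending $h$ or $\epsilon$ to zero. We do not quantify how small the step must be for (11) to describe the bias. The examples are designed targets, so they delimit universal lower bounds and do not speed up sampling from a prescribed distribution.

## A The first-order coefficient

Let $\chi_n=\chi(\cdot/n)$, where $\chi\in C_c^\infty$ equals one on the unit ball. These cutoffs justify the integrations by parts in the paper.

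For $f\in C_c^\infty$ we have $\pi(f^2|\nabla V|^2)=\pi(f^2\Delta V)+2\pi(f\nabla f\cdot\nabla V)$. Young's inequality and density then give

$$\pi(f^2|\nabla V|^2)\le4\|\nabla f\|^2+2\beta d\,\|f\|^2,\qquad f\in H^1(\pi). \tag{22}$$

Taking $f=\partial_iV$ and $f=x_i$ shows that $|\nabla V|^2$, $q$ and $x\cdot\nabla V$ belong to $L^2(\pi)$.

With $L=-\nabla^*\nabla$, differentiation gives $\partial_iq=-\frac12L\partial_iV$. Hence, for smooth compactly supported fields $\zeta$,

$$\pi(q\,\nabla^*\zeta)=\tfrac12\,\pi\langle\nabla^2V,D\zeta\rangle. \tag{23}$$

Applying this to $\chi_nx$ and letting $n\to\infty$ extends it to $\zeta=x$.

### A.1 Proof of Lemma 1(a)

For $g\in C_c^\infty$, write $P_hg(x)=(e^{h\Delta}g)(x-h\nabla V(x))$. Taylor expansion in $h$ gives

$$P_hg=g+hLg+h^2Ag+O(h^3),\qquad Ag=\tfrac12\Delta^2g-\nabla V\cdot\nabla\Delta g+\tfrac12\nabla V^\top\nabla^2g\,\nabla V. \tag{24}$$

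The remainder is uniform in $x$. Indeed, for small $h$ the functions $e^{h\Delta}g$ have uniformly bounded Schwartz seminorms, $\nabla V$ grows at most linearly, and $|x-h\nabla V(x)|\ge|x|/2-C$. Integration by parts and (23) give

$$\pi(Ag)=\tfrac12\,\pi\langle\nabla^2V,\nabla^2g\rangle=-\pi(q\,Lg). \tag{25}$$

Suppose that $W_2(\widehat\pi_h,\pi)/h\to b<\infty$ along a subsequence. Then $\widehat\pi_h\to\pi$ weakly. For $u=Lg$, invariance and (24)–(25) give

$$\widehat\pi_hu-\pi u=h\operatorname{Cov}_\pi(q,u)+o(h).$$

Taylor expansion along an optimal coupling bounds the left side by $\|\nabla u\|W_2+O(W_2^2)$. Therefore

$$\operatorname{Cov}_\pi(q,u)\le b\,\|\nabla u\| \tag{26}$$

for all $u\in L(C_c^\infty)$.

To extend (26), we use two standard facts (Bakry et al., 2014, Chapter 3). The operator $L$ is essentially self-adjoint on $C_c^\infty$. Bochner's identity gives $\|\nabla^2g\|^2\le\|Lg\|^2+\beta\|\nabla g\|^2$ on its domain.

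Given $u\in C_c^\infty$ and $\lambda>0$, put $g=(L-\lambda)^{-1}u$. This function is smooth by elliptic regularity. Also $g,\nabla g,\nabla^2g\in L^2(\pi)$ and $Lg=u+\lambda g\in H^1(\pi)$. The functions $\nabla\chi_n$, $\nabla^2\chi_n$, $L\chi_n$ and $\nabla L\chi_n$ are uniformly bounded and vanish on $|x|\le n$. Thus

$$L(\chi_ng)=\chi_nLg+2\nabla\chi_n\cdot\nabla g+gL\chi_n\longrightarrow Lg\quad\text{in }H^1(\pi).$$

As $\lambda\downarrow0$, the spectral theorem gives $Lg\to u-\pi u$ in $H^1(\pi)$. Since $q\in L^2(\pi)$, inequality (26) extends to $C_c^\infty$ and then to $H^1(\pi)$. Hence $b\ge B(V)$. $\square$

### A.2 Proof of Lemma 1(b)

Write $\|f\|_{-1}=\sup_{\|\nabla u\|\le1}\pi(fu)$ for centered $f$. If two probability densities with finite second moments satisfy $\mu_0,\mu_1\ge c\pi$, then

$$W_2(\mu_0,\mu_1)\le c^{-1/2}\,\big\|(\mu_1-\mu_0)/\pi\big\|_{-1}. \tag{27}$$

If only $\mu_0\ge c\pi$, the same holds with an extra factor two. Both statements follow from the formula of Benamou and Brenier (2000), applied to the linear interpolation (see Peyre, 2018).

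The function $q$ is bounded below. For small $h$, the probability density $\mu_h=(1+h(q-\pi q))\pi$ is therefore at least $(1-O(h))\pi$. By (27),

$$W_2(\mu_h,\pi)\le(1+O(h))\,h\,B(V).$$

It remains to show that $W_2(\mu_h,\widehat\pi_h)=o(h)$.

Let $F_h=\mathrm{id}-h\nabla V$. The density of $\mu_hP_h$ is $e^{h\Delta}\rho_h$, where $\rho_h=(\mu_h/\det DF_h)\circ F_h^{-1}$. By the derivative bounds on $V$, each derivative of $\rho_h(x)$ in $(h,x)$ is bounded, for small $h$, by

$$C(1+|x|)^Ce^{Ch|x|^2}\pi(x).$$

Convolution with $N(0,2hI_d)$ preserves this form of bound with a larger $C$, because $V(x+z)\ge V(x)+\nabla V(x)\cdot z$. In particular, such a bound holds for

$$\partial_h^3\big(e^{h\Delta}\rho_h\big)=e^{h\Delta}(\partial_h+\Delta)^3\rho_h.$$

By (24)–(25), $\mu_h(P_hg-g)=O(h^3)$ for every $g\in C_c^\infty$. The Taylor coefficients of $\mu_hP_h-\mu_h$ of orders zero, one and two therefore vanish. Since $\pi$ has Gaussian tails,

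$$\big\|(\mu_hP_h-\mu_h)/\pi\big\|=O(h^3).$$

The Poincaré inequality and the one-sided form of (27) give $W_2(\mu_hP_h,\mu_h)=O(h^3)$. Contraction then yields

$$W_2(\mu_h,\widehat\pi_h)\le\frac{W_2(\mu_hP_h,\mu_h)}{\alpha h}=O(h^2).$$

Together with part (a), this proves the limit. $\square$

## B The bounded dilation

We prove Lemma 4. Put $\rho=(1+|x|^2/R^2)^{1/2}$ and $\xi=x/\rho$, so that $T=\mathrm{id}+s\xi$ and $|\xi|\le R$. The symmetric matrix $G=D\xi$ has radial eigenvalue $\rho^{-3}$ and tangential eigenvalues $\rho^{-1}$. Thus $T$ is a diffeomorphism. Note that $s\le1/24$.

The log-Jacobian of $T$ is

$$j=(d-1)\log(1+s\rho^{-1})+\log(1+s\rho^{-3}).$$

Its gradient is radial. Since $|\nabla\rho|\le1/R$,

$$|\nabla j|\le\frac{3sd}{R\rho^2},\qquad\nabla j^\top(sG)^{-1}\nabla j\le\frac{9sd^2}{R^2}=\frac{s\bar\alpha d}4. \tag{28}$$

### B.1 Decrease of Fisher information

Changing variables gives

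$$\mathcal I(\nu)=\pi\big(|(I_d+sG)^{-1}(\nabla V+\nabla j)|^2\big).$$

For $0<t\le1$ and real $a,b$, Cauchy–Schwarz gives

$$\frac{(a+b)^2}{(1+t)^2}\le\frac{a^2+b^2/t}{1+t}\le\Big(1-\frac t2\Big)a^2+\frac{b^2}t.$$

Apply this in an eigenbasis of $sG$ and use (28):

$$\mathcal I(\nu)\le\mathcal I(\pi)-\frac s2\,\pi(\nabla V^\top G\nabla V)+\frac{s\bar\alpha d}4. \tag{29}$$

The field $\zeta=\rho^{-3/2}x$ satisfies $\zeta^\top G^{-1}\zeta=|x|^2$ and

$$\operatorname{div}\zeta=d\rho^{-3/2}-\frac32\rho^{-7/2}\frac{|x|^2}{R^2}\ge d\Big(1-\frac{9|x|^2}{4R^2}\Big).$$

Hence

$$\tfrac{15}{16}\,d\le\pi(\zeta\cdot\nabla V)\le\sigma\,\pi(\nabla V^\top G\nabla V)^{1/2}.$$

It follows that $\pi(\nabla V^\top G\nabla V)\ge\frac78\bar\alpha d$. Substituting in (29) gives the decrease $\frac3{16}s\bar\alpha d$.

### B.2 Control of the likelihood ratio

Let $u=\nu/\pi$, and set

$$\ell=\log u\circ T=V\circ T-V-j.$$

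Since $\pi(\nabla V)=0$, we have $|\nabla V(x)|\le\beta(\sigma+|x|)$, and so $|G\nabla V|\le\frac76\beta R$. Also $d\le\beta\sigma^2=\beta R^2/36$. From

$$\nabla\ell=(I_d+sG)(\nabla V\circ T-\nabla V)+sG\nabla V-\nabla j$$

we obtain

$$|\nabla\ell|\le\big(2+\tfrac76+\tfrac1{12}\big)s\beta R\le\sqrt\beta. \tag{30}$$

Taylor's theorem and $\log(1+t)\ge t-t^2/2$ give

$$\ell\le s\nabla^*\xi+\tfrac12s^2(\beta R^2+d)\le s\nabla^*\xi+1. \tag{31}$$

Fix $\Lambda>e$, and define

$$w=\min\{e^{\ell/2},\Lambda\},\qquad F=(w-e)_+,\qquad E=\pi(w^2|\nabla\ell|^2)<\infty.$$

Wherever $F>0$ we have $\ell>2$, so $s\nabla^*\xi\ge1$ by (31). Integrating by parts,

$$\|F\|^2\le s\,\pi(F^2\nabla^*\xi)=s\,\pi(\xi\cdot\nabla F^2)\le sR\,\|F\|\sqrt E.$$

Thus $\|F\|^2\le E/(16\beta)$. Now use $w^2\le2F^2+2e^2$ and (30):

$$E\le2\beta\|F\|^2+2e^2\|\nabla\ell\|^2\le E/8+2e^2\|\nabla\ell\|^2.$$

Hence $E\le17\|\nabla\ell\|^2$, uniformly in $\Lambda$. Letting $\Lambda\to\infty$ gives

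$$\pi(e^\ell|\nabla\ell|^2)\le17\|\nabla\ell\|^2,\qquad\|u\|^2=\pi(e^\ell)<\infty.$$

Finally, $J=\|(I_d+sG)^{-1}\nabla\ell\|^2$ is finite, and

$$\|\nabla u\|^2=\pi\big(e^\ell|(I_d+sG)^{-1}\nabla\ell|^2\big)\le17(1+s)^2J\le19J.\qquad\square$$

## C Estimates for the capped ground state

We prove Lemma 8.

### C.1 The radius

The function $z=v_*'/r$ increases from $1$ to infinity. Equation (13) reads

$$rz'=\tfrac12r^2z^2-d(z-1).$$

At the radius where $z=2$, this forces $r^2\ge d/2$. Hence $z\le2$ on $[0,\sqrt{d/2}]$. For $r\le\sqrt{d/8}$, convexity of $v_*'$ gives

$$v_*''(r)\le\frac{v_*'(2r)-v_*'(r)}r\le3.$$

Since $v_*''(r_0)\ge\kappa/2>3$, we conclude that $r_0\ge\sqrt{d/8}$. Consequently

$$\kappa/2\le y'\le\kappa+8\le2\kappa\qquad\text{on }[r_0,\infty). \tag{32}$$

### C.2 The outer mass

Write $p_0=p(r_0)$, $y_0=y(r_0)$, $Q=\int_{r_0}^\infty p$, and $t=12\sqrt d/\kappa$. Since $\omega(r_0)\ge\kappa r_0/2$, we have $2d/\omega(r_0)\le t$. The two identities in (17), with $\omega'(r_0)\ge0$, give

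$$p_0\le t,\qquad y_0\ge-t.$$

We also have $y_0\le\sqrt{2\kappa}$. If $r_0^2\ge d/2$, then (15) gives

$$y_0^2=2v''(r_0)+m^2/r_0^2-2d\le2\kappa.$$

Otherwise $z(r_0)\le2$, so $y_0\le(2r_0^2-m)/r_0\le1/r_0\le\sqrt8$.

If $t\le\sqrt\kappa$, then (32) gives

$$Q\le p_0\int_0^\infty e^{\sqrt\kappa\,a-\kappa a^2/4}\,da\le\frac{10t}{\sqrt\kappa}. \tag{33}$$

If $t>\sqrt\kappa$, the final bound holds because $Q\le1$. Integrating by parts,

$$\int_{r_0}^\infty y^2p=y_0p_0+\int_{r_0}^\infty y'p\le(\sqrt2+20)\,t\sqrt\kappa\le260\sqrt{d/\kappa}. \tag{34}$$

### C.3 The two norms

By (15), $q'=0$ below $r_0$. Above $r_0$,

$$|q'|=\Big|\frac{yy'}2+\frac{m^2}{2r^3}-\frac{v'''}2\Big|\le\kappa|y|+12\sqrt d+\frac{|v'''|}2.$$

On this range, $v'''$ is supported in an interval of length $\delta$. For fixed $d$ and $\kappa$, both $v'''$ and $p$ are bounded uniformly in small $\delta$. The last term therefore has $L^2(p)$ norm at most one once $\delta$ is small. With (34), this proves the bound on $\|q'\|$.

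Finally, $-4q=2d$ below $r_0$, and $-4q\le2\kappa+8d$ above it. By (33),

$$\mathcal I(\pi)=-4\pi(q)\le8d+2\kappa Q\le8d+240\sqrt{d/\kappa}\le100d.\qquad\square$$

## D The exact constant at fixed condition number

Fix $\kappa\ge1$, take $\alpha=1$, and let $d\to\infty$. Put $r_1=\sqrt d-d^{1/4}$. Define $V=v(|x|)$ by

$$v'(0)=0,\qquad v''(r)=\kappa-(\kappa-1)\,\theta(r-r_1).$$

This potential belongs to $\mathcal V_d(1,\kappa)$ and satisfies the hypotheses of Lemma 1(b).

Again let $y=v'-m/r$. We have $y'\ge1$ and $y(\sqrt d)>0$. For $0\le a\le d^{1/4}$,

$$y(r_1+a)\le\kappa a-d^{1/4}+d^{-1/2}.$$

For large $d$, the zero $r_*$ of $y$ therefore lies in $[r_1+d^{1/4}/(2\kappa),\sqrt d]$. With $r=|X|$, integration by parts gives

$$\pi\big((r-r_*)^2\big)\le\pi\big((r-r_*)y\big)=1.$$

It follows that $r/\sqrt d\to1$ in $L^2$. Also $v''(r)\to\kappa$ and $z=v'(r)/r\to1$ in probability.

Set

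$$c=\frac{\kappa-1}{\kappa+1},\qquad\zeta=\frac{\nabla V-cx}4,\qquad\eta=\Delta V-c\,x\cdot\nabla V.$$

Then $q=\nabla^*\zeta-\eta/4$ up to an additive constant. The Poincaré inequality gives

$$B(V)\le\|\zeta\|+\tfrac14\|\eta'\|,\qquad\eta'=v'''+\frac mr(v''-z)-cr(v''+z).$$

In probability,

$$\eta'/\sqrt d\longrightarrow(\kappa-1)-c(\kappa+1)=0.$$

Since $v''=z$ below $r_1$, we have $|\eta'|/\sqrt d\le C_\kappa(1+r/\sqrt d)$. The convergence therefore holds in $L^2$. Likewise,

$$\frac{\|\zeta\|}{\sqrt d}=\frac{\|r(z-c)\|}{4\sqrt d}\longrightarrow\frac{1-c}4=\frac1{2(\kappa+1)}.$$

This proves the upper bound in (12). $\square$

## References

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Benamou, J.-D. and Brenier, Y. (2000). A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numerische Mathematik*, 84(3):375–393.

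Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *The Annals of Statistics*, 9(6):1301–1309.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22(4):366–389.

Chen, F., Chewi, S., Lu, J., and Zhang, M. S. (2026). Sharp dimensional analysis of midpoint methods for Langevin sampling. *arXiv:2610.06308*.

Chen, Y., Cheng, X., Niles-Weed, J., and Weare, J. (2026). Convergence of unadjusted Langevin in high dimensions: Delocalization of bias. *Communications on Pure and Applied Mathematics*, 79(6):1467–1491.

Dewasurendra, P. (2026). Curvature coupling makes Langevin bias condition-number sharp. Preprint.

Durmus, A. and Eberle, A. (2024). Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension. *The Annals of Applied Probability*, 34(4):3435–3468.

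Pedrotti, F. and Whalley, P. A. (2026). Wasserstein mixing time of the unadjusted Langevin algorithm. *arXiv:2608.02430*.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations*, 24(4):1489–1501.

Talay, D. and Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications*, 8(4):483–509.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*. Cambridge University Press, second edition.

Wibisono, A. (2018). Sampling as optimization in the space of measures: The Langevin dynamics as a composite optimization problem. In *Proceedings of the 31st Conference on Learning Theory*, pages 2093–3027.
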